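# How Well Can Overlapping Communities Approximate an Arbitrary Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic blockmodel with overlaps (SBMO) of Kaufmann, Bonald and Lelarge encodes up to $2^K$ classes of nodes with only $K$ communities. We ask how much of this saving remains when the model is fitted to an arbitrary network. For edge probabilities at most $p$ and at most $m$ communities per node, we prove that the worst-case relative error in cut norm is, up to absolute constants,
$$\big[\log(1+K)\,\log(1+\min(m,1/p))\big]^{-1/2}.$$
In dense networks, overlapping communities thus improve on a partition by at most a constant factor. The cause is the requirement that edge probabilities stay below one. The lower bound extends the Conlon–Fox bound for weak regularity from partitions to all bounded matrices of low nonnegative rank, and the upper bound comes from a spectral algorithm. If negative connectivities are allowed, the error in dense networks is of order $1/\log K$.

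## 1 Introduction

Blockmodels are routinely fitted to networks that were not drawn from them. For the stochastic block model (SBM), this practice is supported by the weak regularity lemma of Frieze and Kannan [2]: with $K$ blocks, all cuts of any network can be reproduced with error $O(1/\sqrt{\log K})$. Conlon and Fox [3] showed that this slow rate cannot be improved.

Overlapping communities look like a way out. In the SBMO of Kaufmann, Bonald and Lelarge [1], each node has a binary membership vector $Z_i$, and nodes $i,j$ are linked with probability proportional to $Z_iBZ_j^T$. As observed in [1], $K$ overlapping communities generate up to $2^K$ disjoint *subcommunities*. The Frieze–Kannan partition is itself generated by a few overlapping sets, and their proof gives a matrix $ZBZ^T$ with error only $O(1/\sqrt K)$. That matrix need not define a random graph, however. The SBMO requires $B$ to be nonnegative, and it carries what [1] calls implicit constraints: the contributions of the communities of two nodes must not add up to a probability above one.

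This paper determines the approximation power of the SBMO with these constraints, jointly in the number of communities $K$, the maximum overlap $m$ and the density $p$. In the worst case, the model is worth an SBM with $K^{\Theta(\log(1+\min(m,1/p)))}$ blocks, rather than $K^m$ or $2^K$. Overlaps therefore change the rate only when the network is sparse and nodes have many memberships.

Section 2 sets up the question and states the main result, and Section 3 reviews earlier work. Section 4 proves the lower bound. Section 5 presents the algorithm and completes the proof. Section 6 examines two modifications of the model that do better in dense networks. The remaining proofs are in the appendices.

**Notation.** For $Q\in\mathbb R^{n\times n}$, we write $\|Q\|$, $\|Q\|_F$ and $\|Q\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle Q,Q'\rangle=\sum_{i,j}Q_{ij}Q'_{ij}$. The cut norm is
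$$\|Q\|_\square=\frac1{n^2}\max_{S,T\subset\{1,\dots,n\}}\Big|\sum_{i\in S,\,j\in T}Q_{ij}\Big|.$$
One has $\|Q\|_\square\le\|Q\|/n$, and $|a^TQb|\le4n^2\|Q\|_\square$ for sign vectors $a,b$. A *block matrix with $N$ classes* is a symmetric matrix whose entry $(i,j)$ depends only on the classes of $i$ and $j$ in some partition into at most $N$ classes. The symbol $\asymp$ denotes equality up to absolute constant factors.

## 2 The SBMO as an approximation

### 2.1 The model

Consider a random graph with independent edges, adjacency matrix $\hat A$ and expected adjacency matrix
$$A=pW,\qquad W\in[0,1]^{n\times n}\text{ symmetric},\quad 0<p\le1.$$
Nothing is assumed about $W$. The parameter $p$ is the ratio $\alpha_n/n$ of [1, Section 2.5].

We approximate $A$ by the expected adjacency matrix $pV$ of an SBMO with the same scaling. For $1\le m\le K$, let $\mathcal V_n(K,m,p)$ be the set of matrices $V=ZBZ^T$ such that:

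- $Z\in\{0,1\}^{n\times K}$ has between $1$ and $m$ ones in each row;
- $B\in[0,1]^{K\times K}$ is symmetric;
- $pV_{ij}\le1$ for all $i,j$.

Communities may be empty. The bound $m$ is the one that the SAAC algorithm of [1] takes as input, and $m=1$ gives the SBM.

### 2.2 Performance metric

There are no true communities to recover, so we measure how well the model predicts the number of edges between any two sets of nodes. The worst-case error, in units of $pn^2$, is
$$\mathcal E(K,m,p)=\sup_{n}\ \sup_{W}\ \min_{V\in\mathcal V_n(K,m,p)}\|W-V\|_\square.$$

### 2.3 Subcommunities

An SBM is an SBMO, and an SBMO is a block matrix with at most $\min(2^K,(K+1)^m)$ classes. The results of [2, 3] therefore give, for absolute constants $c,C>0$,
$$\frac{c}{\sqrt{\min(K,\,m\log(1+K))}}\ \le\ \mathcal E(K,m,p)\ \le\ \frac{C}{\sqrt{\log(1+K)}}.$$
For $m=K$, these bounds are exponentially far apart.

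### 2.4 Main result

**Theorem 1.** *For all integers $1\le m\le K$ and all $p\in(0,1]$,*
$$\mathcal E(K,m,p)\asymp\frac1{\sqrt{\log(1+K)\,\log\big(1+\min(m,1/p)\big)}}.$$

For fixed $p$, an error $\varepsilon$ thus requires $2^{\Theta(1/\varepsilon^2)}$ communities however much they overlap, just as for a partition. Since $p$ enters the definition of $\mathcal V_n$ only through the constraint $pV_{ij}\le1$, the dependence on $p$ measures exactly the cost of that constraint.

## 3 Related work

**Models.** Finkelshtein et al. [4] approximate arbitrary graphs by intersecting communities and obtain the Frieze–Kannan rate $1/\sqrt K$. Their weights are signed and their approximant is not required to be a matrix of probabilities. Theorems 1 and 8 show that this last freedom is essential. Petti and Vempala [5] approximate sparse graphs by random overlapping communities, with a criterion based on counts of closed walks. Choi [6] proves oracle inequalities relative to the best blockmodel approximation, including overlapping ones. We know of no published determination of the approximation rate of the SBMO, the mixed-membership model (MMSB) [7] or the OCCAM [8].

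**Lower bounds.** Our hard instance is the hypercube version of a graph that Lovász and Szegedy [9] used against partitions. It is also the matrix of the Gap-Hamming problem. The idea of testing an approximant under a correlated distribution, where it would have to be too large, is the "joker" argument of Chakrabarti and Regev [10]. Its link with entrywise approximation in nonnegative rank is due to Kol et al. [11].

The inequality of [10, Lemma 2.5] concerns correlations $\rho=O(1/\sqrt d)$ in dimension $d$. We need larger correlations, and Lemma 3 provides an inequality in which $d$ does not appear. Ordentlich et al. [12] obtain its first-order term with a remainder proportional to $d$. For even functions in Gaussian space, a counterpart is the improved reverse hypercontractivity of Nakamura and Tsuji [13]. Our coupling is a discrete analogue of the Föllmer-drift arguments of Lehec [14]. The rank bound in Section 6 follows Razborov's method [15].

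**Algorithms.** Like the adaptive SAAC [1], our algorithm embeds the nodes using the eigenvalues above a threshold. It then applies random hyperplane rounding [16], which Rothvoss [17] also used to find large biased rectangles. The convergence proof is Blackwell's approachability argument [18]. Lemma 7 adapts the boosting proof of weak regularity by Trevisan, Tulsiani and Vadhan [19].

## 4 Analysis of the half-space graph

### 4.1 A lower bound for nonnegative models

For odd $d$, the *half-space graph* has node set $\{-1,1\}^d$ and matrix $H_d(x,y)=\mathbf 1\{\langle x,y\rangle>0\}$. A matrix has *nonnegative rank* at most $K$ if it is a sum of $K$ matrices $ab^T$ with nonnegative vectors $a,b$.

**Theorem 2.** *For all $K\ge1$ and $L\ge1$, there is an odd $d$ such that every matrix $V$ with nonnegative rank at most $K$ and entries at most $L$ satisfies*
$$\|H_d-V\|_\square\ge\frac{10^{-3}}{\sqrt{\log(3KL)\,\log(3L)}}.$$

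The bound persists if every node is replaced by the same number of copies, so it holds for arbitrarily large $n$. Indeed, averaging $V$ over the copies preserves both hypotheses and does not increase the error.

Theorem 2 applies with $L=1/p$ to any model $A=\Theta ZBZ^T\Theta$ with nonnegative memberships, connectivities and degree corrections, however these are normalized. For fixed $p$, none of them beats the rate $1/\sqrt{\log K}$. In the MMSB with $B\in[0,1]^{K\times K}$ one may take $L=1$, so its rate is $1/\sqrt{\log(1+K)}$ at every density.

### 4.2 A correlation inequality

For $|\rho|\le1$, let $\mathbb E_\rho$ denote expectation when $(X,Y)$ has the law
$$\mu_\rho(x,y)=\prod_{i=1}^d\frac{1+\rho x_iy_i}4.$$
A *density* is a function $f\ge0$ on $\{-1,1\}^d$ with $\mathbb E_0f(X)=1$. Its barycenter and entropy are
$$b(f)=\mathbb E_0[f(X)X],\qquad \operatorname{Ent}f=\mathbb E_0[f(X)\log f(X)].$$
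The next lemma is proved in Appendix A. Its first statement is classical.

**Lemma 3.** *Let $f,g$ be densities. Then $\|b(f)\|^2\le2\operatorname{Ent}f$, and for $0\le\rho\le1/8$,*
$$\log\mathbb E_\rho[f(X)g(Y)]\ \ge\ \frac{\rho}{1-\rho^2}\Big(\langle b(f),b(g)\rangle-4\rho\,(\operatorname{Ent}f+\operatorname{Ent}g)\Big).$$

For instance, apply it to normalized indicators, once with $g(y)$ and once with $g(-y)$. For every rectangle $R$, this gives
$$\tfrac12\big(\mu_\rho(R)+\mu_{-\rho}(R)\big)\ge\mu_0(R)^{1+5\rho^2},$$
which implies [10, Lemma 2.5].

### 4.3 Proof of Theorem 2

A sum $S_d$ of $d$ independent uniform signs satisfies $\mathbb E|S_d|\ge\sqrt{d/2}$ [20]. Hence
$$\mathbb E_0H_d=\tfrac12,\qquad \mathbb E_0[H_d\,\langle X,Y\rangle]=\tfrac12\mathbb E|S_d|\ge\sqrt{d/8}.$$
For any matrix $V$ and each coordinate $i$, we have $|\mathbb E_0[(H_d-V)X_iY_i]|\le4\|H_d-V\|_\square$. Since $1/\sqrt8-1/8>1/5$,
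$$\|H_d-V\|_\square\le\frac1{32\sqrt d}\quad\Longrightarrow\quad\frac13\le\mathbb E_0V\le1\ \text{ and }\ \mathbb E_0[V\,\langle X,Y\rangle]\ge\frac{\sqrt d}5.\tag{1}$$

Let $V$ be as in the theorem, and suppose that it satisfies the hypothesis of (1). With $w=\mathbb E_0V$, write
$$V(x,y)=w\sum_a\pi_af_a(x)g_a(y),$$
where the sum has at most $K$ terms, the $f_a,g_a$ are densities, and the $\pi_a>0$ sum to one.

Averaging over $y$ gives $\pi_af_a\le L/w\le3L$, so $\operatorname{Ent}f_a\le\log(3L/\pi_a)$. The same holds for $g_a$. Therefore
$$\sum_a\pi_a(\operatorname{Ent}f_a+\operatorname{Ent}g_a)\le\Delta:=2\log(3KL).$$
Let $\Gamma=\sum_a\pi_a\langle b(f_a),b(g_a)\rangle=\mathbb E_0[V\langle X,Y\rangle]/w$. By (1) and the first statement of Lemma 3,
$$\sqrt d/5\le\Gamma\le\Delta.$$

Now choose $\rho=\Gamma/(8\Delta)\le1/8$. The bound $V\le L$, the concavity of the logarithm and Lemma 3 give
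$$\log(3L)\ge\log\frac{\mathbb E_\rho V}{w}\ge\sum_a\pi_a\log\mathbb E_\rho[f_a(X)g_a(Y)]\ge\frac{\rho\,(\Gamma-4\rho\Delta)}{1-\rho^2}\ge\frac{\Gamma^2}{16\Delta}.$$
Thus $d\le800\Lambda$, where $\Lambda=\log(3KL)\log(3L)>1$.

Take for $d$ the smallest odd integer larger than $800\Lambda$, so that $d\le900\Lambda$. The hypothesis of (1) must then fail, which means that $\|H_d-V\|_\square>1/(960\sqrt\Lambda)$. ∎

## 5 A layered spectral algorithm

### 5.1 Description of the algorithm

The algorithm builds an SBMO as an average of block matrices, called *layers*. Each node belongs to one community in each layer. A new layer is obtained by embedding the nodes with the eigenvectors of the current residual and cutting the embedding by $k$ random hyperplanes. The resulting cells are connected according to a rule.

**Definition 4.** The *response* of $\phi:\{-1,1\}^k\to\mathbb R$ is $h(t)=\mathbb E\,\phi(\xi)$, where $\xi_1,\dots,\xi_k$ are independent signs with mean $t$. We call $\phi$ a *rule of length $k$ and accuracy $\delta$* if
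$$(w-h(t))\,t\le\delta\qquad\text{for all }w\in[0,1],\ t\in[-1,1].$$

For a given length, larger values of $\phi$ allow a better accuracy. This is how sparsity is used. The following lemma is proved in Appendix B.

**Lemma 5.** *Let $\ell\ge1$ and let $q$ be odd. Split $\ell q$ signs into $\ell$ groups of size $q$. Set $\phi=2^\ell$ if every group has a positive sum, and $\phi=0$ otherwise. Then $\phi$ is a rule of accuracy $1/(\ell\sqrt q)$.*

**Algorithm 1.** The input is a symmetric matrix $\hat W$, a rule $\phi$ of length $k$ and accuracy $\delta$, and a number of rounds $M$. Start from $V_0=0$. For $s=1,\dots,M$:

1. *Selection.* Compute orthonormal eigenvectors $e_a$ of $\hat W-V_{s-1}$ for the eigenvalues $\lambda_a$ such that $\theta_a:=|\lambda_a|-3\delta n>0$.
2. *Embedding.* For each node $i$, set $x_i=(\sqrt{\theta_a}\,e_a(i))_a$ and $x'_i=(\operatorname{sign}(\lambda_a)\sqrt{\theta_a}\,e_a(i))_a$.
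3. *Clustering.* Draw independent standard Gaussian vectors $g_1,\dots,g_k$. Set $\sigma_i=(\operatorname{sign}\langle g_l,x_i\rangle)_l$ and $\sigma'_i=(\operatorname{sign}\langle g_l,x'_i\rangle)_l$, with $\operatorname{sign}0=1$. Nodes with the same pair $(\sigma_i,\sigma'_i)$ form a community.
4. *Update.* With $\odot$ the coordinatewise product, set
$$(Y_s)_{ij}=\tfrac12\big[\phi(\sigma_i\odot\sigma'_j)+\phi(\sigma_j\odot\sigma'_i)\big],\qquad V_s=\tfrac1s(Y_1+\dots+Y_s).$$

The output has the form $V_M=ZBZ^T$ with at most $M4^k$ communities. The matrix $B$ is block diagonal, and its $s$-th block holds the values of $Y_s/M$.

### 5.2 Accuracy of the output

**Theorem 6.** *Suppose that $\phi$ takes its values in an interval of length $D$ containing $0$, and that $M\ge4D^2/\delta^2$. Let $W\in[0,1]^{n\times n}$ be symmetric, with $\|\hat W-W\|\le\delta n$. Then, with probability at least $3/4$,*
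$$\|W-V_M\|\le5\delta n,\qquad\text{and hence}\qquad\|W-V_M\|_\square\le5\delta.$$

The algorithm can be run on one observed graph, with $\hat W=\hat A/p$. If $np\ge\log n$, then $\|\hat A-A\|\le C\sqrt{np}$ with probability at least $1-1/n$, for an absolute constant $C$ [21, Theorem 5.2]. The hypothesis on $\hat W$ then holds as soon as $np\ge C^2/\delta^2$. With the rule of Lemma 5 and $2^\ell\le1/p$, the output is a valid SBMO, computed in time polynomial in $n$, $1/\delta$ and $2^\ell$.

*Proof.* Let $R_s=\hat W-V_s$. Let $F_s=\sum_a\operatorname{sign}(\lambda_a)\theta_ae_ae_a^T$, where the $e_a,\lambda_a,\theta_a$ are obtained from $R_s$ as in step 1. Then $\|R_s-F_s\|\le3\delta n$ and
$$\langle R_s,F_s\rangle=\|F_s\|_F^2+3\delta n\|F_s\|_*.\tag{2}$$
If $\|Q\|\le3\delta n$, then (2) gives $\langle R_s-Q,F_s\rangle\ge\|F_s\|_F^2$, and so
$$\|F_s\|_F\le\|R_s-Q\|_F.\tag{3}$$

Condition on the first $s$ rounds. The embedding of round $s+1$ satisfies
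$$(F_s)_{ij}=\langle x_i,x'_j\rangle,\qquad\|x'_i\|=\|x_i\|,\qquad\sum_i\|x_i\|^2=\|F_s\|_*.$$
When $x_i,x_j\ne0$, define $t_{ij}=t_{ji}\in[-1,1]$ by $(F_s)_{ij}=\|x_i\|\|x_j\|\sin(\pi t_{ij}/2)$. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. The coordinates of $\sigma_i\odot\sigma'_j$ are therefore independent signs with mean $t_{ij}$, and $\mathbb E(Y_{s+1})_{ij}=h(t_{ij})$.

Since $0\le\sin(\pi t/2)/t\le2$, Definition 4 yields
$$\mathbb E\langle W-Y_{s+1},F_s\rangle\le2\delta\Big(\sum_i\|x_i\|\Big)^2\le2\delta n\|F_s\|_*.$$
Add the inequality $\langle\hat W-W,F_s\rangle\le\delta n\|F_s\|_*$ and subtract (2) to get
$$\mathbb E\langle V_s-Y_{s+1},F_s\rangle\le-\|F_s\|_F^2.\tag{4}$$

We have $R_{s+1}=R_s+(V_s-Y_{s+1})/(s+1)$. Applying (3) at time $s+1$ with $Q=R_s-F_s$ gives
$$\|F_{s+1}\|_F\le\Big\|F_s+\frac{V_s-Y_{s+1}}{s+1}\Big\|_F.$$
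The entries of $V_s-Y_{s+1}$ are at most $D$ in absolute value. By (4), the numbers $z_s=\mathbb E\|F_s\|_F^2/(Dn)^2$ satisfy
$$z_{s+1}\le\frac{s-1}{s+1}\,z_s+\frac1{(s+1)^2}\qquad(s\ge0).$$
Hence $z_1\le1$, and $z_s\le1/s$ by induction. By Markov's inequality, $\|F_M\|_F\le2Dn/\sqrt M\le\delta n$ with probability at least $3/4$. On this event,
$$\|W-V_M\|\le\|W-\hat W\|+\|R_M-F_M\|+\|F_M\|\le5\delta n.\qquad∎$$

### 5.3 Proof of Theorem 1

Algorithm 1 gives each node $M$ memberships, which may be far more than $m$. We will keep a few layers only and repair the resulting error with one common partition. For $y\in[0,L]$ and $\gamma\in\mathbb R$, define
$$\Psi(y,\gamma)=\begin{cases}y+\min(\gamma,1)\,(L-y)&\text{if }\gamma\ge0,\\ y-\min(-\gamma,1)\,y&\text{if }\gamma\le0.\end{cases}$$
This function takes values in $[0,L]$ and is affine in $y$, so a repair by $\Psi$ can be made layer by layer. The following lemma is proved in Appendix B.

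**Lemma 7 (Repair).** *Let $U,U'\in[0,L]^{n\times n}$ be symmetric, with $n^{-2}\sum_{i,j}|U_{ij}-U'_{ij}|\le\eta$. For each $\varepsilon>0$, there is a block matrix $G$ with at most $4^{2L\eta/\varepsilon^2}$ classes such that $\|U'-\Psi(U,G)\|_\square\le\varepsilon$, where $\Psi$ is applied entrywise.*

Set $r=\min(m,1/p)\le K$ and $\kappa=\log_2K$.

**Lower bound.** Any $V\in\mathcal V_n(K,m,p)$ is the product of the nonnegative matrices $Z$ and $BZ^T$, so its nonnegative rank is at most $K$. Its entries are at most $\min(m^2,1/p)\le r^2$. Theorem 2 with $L=r^2\le K^2$ gives the claim.

**Upper bound when $r<2^{12}$.** For $K=1$, take $V=0$. For $K\ge2$, apply Lemma 7 with $U=0$, $U'=W$, $L=\eta=1$ and $\varepsilon=2/\sqrt\kappa$. The result is an SBM with at most $K$ blocks and error at most $2/\sqrt\kappa$.

**Upper bound when $r\ge2^{12}$.** Let
$$\ell=\lfloor\tfrac1{12}\log_2r\rfloor\ge1,\qquad L=2^\ell,\qquad J=L^6\le\sqrt r.$$
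Let $q$ be the largest odd integer not exceeding $\kappa/(8\ell)$. It exists because $\kappa\ge12\ell$, and it satisfies $q\ge\kappa/(24\ell)$.

Run Algorithm 1 on $\hat W=W$ with the rule of Lemma 5. By Theorem 6, some outcome satisfies
$$\|W-V_M\|_\square\le\frac5{\ell\sqrt q}\le\frac{25}{\sqrt{\ell\kappa}}.$$
Each of its layers has entries in $[0,L]$ and at most $4^{\ell q}\le K^{1/4}$ classes.

Draw $J$ of these layers uniformly with replacement. Call them $Y^{(1)},\dots,Y^{(J)}$, and let $U$ be their average. Each entry $U_{ij}$ has mean $(V_M)_{ij}$ and standard deviation at most $L/(2\sqrt J)=1/(2L^2)$. For some draw, the hypothesis of Lemma 7 therefore holds with $U'=V_M$ and $\eta=1/(2L^2)$.

Apply that lemma with $\varepsilon^2=8/(\ell\kappa)$. Since $2L\eta=1/L\le1/\ell$, the matrix $G$ has at most $4^{\kappa/8}=K^{1/4}$ classes. As $\Psi$ is affine in its first argument,
$$V:=\Psi(U,G)=\frac1J\sum_{j=1}^J\Psi(Y^{(j)},G).$$
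This is an average of $J$ block matrices with entries in $[0,L]$ and at most $K^{1/2}$ classes each. Take these classes as the communities. Then:

- there are at most $J\sqrt K\le K$ communities;
- each node belongs to $J\le m$ of them;
- the entries of $B$ lie in $[0,L/J]\subset[0,1]$;
- the entries of $V$ are at most $L\le1/p$.

Hence $V\in\mathcal V_n(K,m,p)$ and $\|W-V\|_\square\le28/\sqrt{\ell\kappa}$. Since $\ell\ge\frac1{24}\log_2r$, the proof is complete. ∎

## 6 The dense case

For $p=1$, Theorem 1 says that the SBMO has the same rate as the SBM. We consider two ways of changing the model while keeping valid edge probabilities. Both results are proved in Appendix C.

The first change lets communities repel each other. Define $\mathcal E_\pm(K)$ like $\mathcal E(K,K,1)$, except that $B$ is any real symmetric matrix for which $ZBZ^T$ has entries in $[0,1]$.

**Theorem 8.** *One has $\mathcal E_\pm(K)\asymp1/\log(1+K)$. The lower bound holds for approximation by arbitrary matrices of rank at most $K$ with entries in $[0,1]$.*

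The lower bound thus covers every random graph model whose expected adjacency matrix has rank $K$, such as generalized random dot product graphs. For dense networks, the number of communities needed to guarantee an error $\varepsilon$ is as follows.

| Approximant | Number of communities | Source |
|---|---|---|
| Signed $B$, unconstrained entries | $O(1/\varepsilon^2)$ | [2] |
| Signed $B$, entries in $[0,1]$ | $2^{\Theta(1/\varepsilon)}$ | Theorem 8 |
| SBMO or MMSB | $2^{\Theta(1/\varepsilon^2)}$ | Theorems 1 and 2 |
| SBM | $2^{\Theta(1/\varepsilon^2)}$ | [2, 3] |

The second change keeps $B\ge0$ and links $i$ to $j$ with probability $1-\exp(-Z_iBZ_j^T)$. This model is noted in [1, Section 3] to be close to the SBMO in sparse networks. In dense networks it has a strictly better rate.

**Proposition 9.** *For every $k\ge1$ and every symmetric $W\in[0,1]^{n\times n}$, there are a binary $Z$ with at most $k^216^k$ columns and a symmetric $B\ge0$ such that the matrix with entries $1-\exp(-Z_iBZ_j^T)$ is within $2/k$ of $W$ in cut norm.*

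## 7 Conclusion

We have determined, up to constants, how well the SBMO approximates an arbitrary network. Compared with a partition, overlaps multiply $\log K$ by the logarithm of the smaller of the overlap and the inverse density. The exponential saving suggested by the count of subcommunities is lost as soon as the approximant must be a matrix of probabilities, even if negative connectivities are allowed in dense networks.

Several questions remain. The dependence on $m$ in Theorem 1 uses the normalization $B\le1$ of [1]. Theorem 2 shows that allowing entries polynomial in $m$ does not change the rate, but we do not know the rate for unbounded $B$ in very sparse networks. We also leave open the analogue of Theorem 8 for small $p$, and a lower bound matching Proposition 9. Finally, our results concern the worst case, and Algorithm 1 has not been tested on data.

## Appendix A. Proof of Lemma 3: the correlation inequality

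**Conditional means.** Let $X$ have density $f$ with respect to the uniform law. Set $u_i=\mathbb E[X_i\mid X_1,\dots,X_{i-1}]$, with $u_i=0$ on prefixes of probability zero. Define $v_i$ from $g$ in the same way. Then $f(x)=\prod_i(1+u_ix_i)$ and $b_i(f)=\mathbb Eu_i$. Pinsker's inequality gives
$$\operatorname{Ent}f=\sum_i\mathbb E\log(1+u_iX_i)\ge\frac12\sum_i\mathbb Eu_i^2\ge\frac12\|b(f)\|^2,\tag{5}$$
and likewise for $g$. This proves the first statement.

**A coupling.** Generate $(X,Y)$ one coordinate at a time. Given the past $\mathcal F_{i-1}$, let $(X_i,Y_i)=(x,y)$ with probability
$$\frac{1+u_ix}2\cdot\frac{1+v_iy}2\cdot\big[1+\rho(x-u_i)(y-v_i)\big].$$
The bracket is at least $1-4\rho>0$. These four numbers sum to one, and the conditional means of $X_i$ and $Y_i$ are $u_i$ and $v_i$. Their conditional covariance is
$$c_i=\rho(1-u_i^2)(1-v_i^2)\in[0,\rho].$$
In particular, $X$ has density $f$ and $Y$ has density $g$. In the rest of the proof, $\mathbb E$ refers to this coupling.

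We claim that, for all functions $\varphi,\varphi'$,
$$|\operatorname{Cov}(\varphi(X),\varphi'(Y))|\le\rho\sqrt{\operatorname{Var}\varphi(X)\,\operatorname{Var}\varphi'(Y)}.\tag{6}$$
The conditional law of each $X_j$ given $\mathcal F_{j-1}$ does not involve $Y$. So $\mathbb E[\varphi(X)\mid\mathcal F_i]$ depends only on $X_1,\dots,X_i$, and the increments of this martingale have the form $a_i(X_i-u_i)$ with $a_i$ measurable with respect to $\mathcal F_{i-1}$. Similarly, the increments for $\varphi'(Y)$ are $a'_i(Y_i-v_i)$.

The covariance in (6) is then $\sum_i\mathbb E[a_ia'_ic_i]$. The two variances are $\sum_i\mathbb E[a_i^2(1-u_i^2)]$ and $\sum_i\mathbb E[a_i'^2(1-v_i^2)]$. Since $c_i\le\rho\sqrt{(1-u_i^2)(1-v_i^2)}$, the Cauchy–Schwarz inequality gives (6).

Applying (6) to $u_i$ and $v_i$, we obtain
$$\mathbb E[u_iv_i]\ge b_i(f)b_i(g)-\frac\rho2\,\mathbb E[u_i^2+v_i^2].\tag{7}$$

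**Change of measure.** The coupling gives the pair $(x,y)$ probability $4^{-d}f(x)g(y)\prod_i[1+\rho(x_i-u_i)(y_i-v_i)]$. Hence
$$\mathbb E_\rho[f(X)g(Y)]=\mathbb E\prod_i\frac{1+\rho X_iY_i}{1+\rho(X_i-u_i)(Y_i-v_i)}.$$
We use Jensen's inequality, the bound $\log z\ge1-1/z$ and the identity $(1+\rho X_iY_i)^{-1}=(1-\rho X_iY_i)/(1-\rho^2)$. They give
$$\log\mathbb E_\rho[f(X)g(Y)]\ge\frac\rho{1-\rho^2}\sum_i\mathbb E\big[(u_iY_i+v_iX_i-u_iv_i)(1-\rho X_iY_i)\big].$$
Given $\mathcal F_{i-1}$, the $i$-th term has conditional expectation
$$u_iv_i-\rho(u_i^2+v_i^2)+\rho u_iv_i(u_iv_i+c_i)\ \ge\ u_iv_i-\rho\Big(1+\frac\rho2\Big)(u_i^2+v_i^2).$$
By (7), its expectation is at least $b_i(f)b_i(g)-2\rho\,\mathbb E[u_i^2+v_i^2]$. Summing over $i$ and using (5) concludes the proof. ∎

## Appendix B. Ingredients of the upper bound

### B.1 Proof of Lemma 5: products of majorities

Let $\psi(t)$ be the probability that $q$ independent signs with mean $t$ have a positive sum. Its derivative is proportional to the probability that $q-1$ such signs are tied, hence to $(1-t^2)^{(q-1)/2}$. So $\psi$ is the distribution function of a log-concave density on $[-1,1]$, and it is therefore log-concave.

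Moreover, $\psi(0)=1/2$ and $\psi'(0)=\frac12\mathbb E|S_q|\ge\frac12\sqrt{q/2}$. Bounding $\log\psi$ by its tangent at $0$ gives
$$2\psi(-\tau)\le e^{-\tau\sqrt{q/2}}\qquad(0\le\tau\le1).$$

The response of $\phi$ is $h=(2\psi)^\ell$. For $t\ge0$, we have $h(t)\ge1$ and so $(w-h(t))t\le0$. For $t=-\tau<0$,
$$(w-h(t))\,t\le\tau h(-\tau)\le\tau e^{-\tau\ell\sqrt{q/2}}\le\frac{\sqrt2}{e\,\ell\sqrt q}\le\frac1{\ell\sqrt q}.\qquad∎$$

### B.2 Proof of Lemma 7: repair

Consider the potential
$$\Phi(G)=\frac1{n^2}\sum_{i,j}\int_0^{G_{ij}}\big(\Psi(U_{ij},\gamma)-U'_{ij}\big)\,d\gamma.$$
The integrand is nondecreasing and $L$-Lipschitz in $\gamma$. It equals $U_{ij}-U'_{ij}$ at $\gamma=0$, is nonnegative for $\gamma\ge1$, and is nonpositive for $\gamma\le-1$. Each integral is thus at least $-|U_{ij}-U'_{ij}|$, and $\Phi\ge-\eta$.

Start from $G=0$, where $\Phi=0$. If $\|U'-\Psi(U,G)\|_\square>\varepsilon$, there are sets $S,T$ and a choice of sign such that $C=\pm\frac12(\mathbf 1_S\mathbf 1_T^T+\mathbf 1_T\mathbf 1_S^T)$ satisfies $\langle U'-\Psi(U,G),C\rangle>\varepsilon n^2$. As $|C_{ij}|\le1$,
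$$\Phi\Big(G+\frac\varepsilon LC\Big)\le\Phi(G)-\frac{\varepsilon^2}L+\frac L2\Big(\frac\varepsilon L\Big)^2=\Phi(G)-\frac{\varepsilon^2}{2L}.$$
Replace $G$ by $G+\varepsilon C/L$ and repeat. The process stops after at most $2L\eta/\varepsilon^2$ steps, and each step multiplies the number of classes by at most $4$. ∎

## Appendix C. Proofs for the dense case

### C.1 Proof of Theorem 8: lower bound

Let $s=\lceil\log_2(1+K)\rceil$, $d=100s^2+1$ and $n=2^d$. Let $V$ be indexed by $\{-1,1\}^d$, with rank at most $K$ and entries in $[0,1]$. With $\chi_S(x)=\prod_{i\in S}x_i$, we have
$$P(\rho):=\mathbb E_\rho V=\sum_{S\subset\{1,\dots,d\}}\rho^{|S|}\,\frac{\chi_S^TV\chi_S}{n^2}.$$
The vectors $\chi_S/\sqrt n$ are orthonormal. The absolute values of the coefficients of $P$ therefore sum to at most $\|V\|_*/n\le\sqrt K\|V\|_F/n\le\sqrt K$.

Let $P_s$ be the truncation of $P$ at degree $s$. On $[-1/2,1/2]$, we have $|P-P_s|\le\sqrt K\,2^{-s-1}\le1/2$ and $0\le P\le1$. Hence $|P_s-1/2|\le1$ on this interval.

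By Bernstein's inequality, a polynomial of degree $s$ bounded by $1$ on $[-1,1]$ has derivative at most $s$ at the origin. After rescaling,
$$\mathbb E_0[V\langle X,Y\rangle]=P_s'(0)\le2s<\sqrt d/5.$$
By (1), $\|H_d-V\|_\square>1/(32\sqrt d)\ge1/(322s)$. ∎

### C.2 Proof of Theorem 8: upper bound

**A signed rule.** Fix $k\ge1$ and let $\delta=\pi/(k+1)$. The Fejér mean of order $k$ of the function $\theta\mapsto\mathbf 1\{\cos\theta>0\}$ can be written $h(\cos\theta)$. Here $h$ is a polynomial of degree at most $k$, with $0\le h\le1$ on $[-1,1]$.

The Fejér kernel is at most $\pi^2/((k+1)z^2)$ at $z\in[-\pi,\pi]$. Let $t=\cos\theta\ne0$ with $\theta\in[0,\pi]$, and let $a=|\theta-\pi/2|\ge|t|$. Then
$$|h(t)-\mathbf 1\{t>0\}|\le\frac1\pi\int_a^\infty\frac{\pi^2\,dz}{(k+1)z^2}\le\frac\delta{|t|}.$$
So $h$ satisfies the inequality of Definition 4.

The coefficients of $h$ in the Chebyshev basis are at most $1$ in absolute value. The monomial coefficients of the $j$-th Chebyshev polynomial have absolute sum at most $3^j$. Thus $h(t)=\sum_jh_jt^j$ with $\sum_j|h_j|\le4^k$. It follows that $\phi(\xi)=\sum_jh_j\,\xi_1\cdots\xi_j$ is a rule of accuracy $\delta$, with response $h$ and $|\phi|\le4^k$.

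**Construction.** Lemma 7 with $U=0$ and $L=\eta=1$ gives a block matrix $W'$ with entries in $[0,1]$ and $\|W-W'\|_\square\le\delta$. It has at most $4^{2/\delta^2}\le4^{k^2}$ classes. Run Algorithm 1 on $W'$ with the rule above, $D=2\cdot4^k$ and $M=\lceil4D^2k^2/\delta^2\rceil$.

An eigenvector of a block matrix for a nonzero eigenvalue is constant on classes. By induction, every layer is constant on the blocks of $W'$.

Given the past, each entry of a layer has its mean in $[0,1]$. If the two embedded vectors are nonzero, this mean is a value of $h$, as in the proof of Theorem 6. If exactly one vanishes it is $h(0)$, and if both vanish it is $h(1)$. By the Azuma–Hoeffding inequality and a union bound over the blocks, all entries of $V_M$ lie in $[-\delta,1+\delta]$, except with probability at most
$$16^{k^2}\cdot2e^{-2M\delta^2/D^2}\le2\,(16e^{-8})^{k^2}<\tfrac14.$$
By Theorem 6, some outcome has this property and also satisfies $\|W'-V_M\|_\square\le5\delta$.

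Set $V=(V_M+\delta\mathbf 1\mathbf 1^T)/(1+2\delta)$. Its entries lie in $[0,1]$ and differ from those of $V_M$ by at most $\delta$. It has the form $ZBZ^T$ with at most $M4^k+1=2^{O(k)}$ communities, and $\|W-V\|_\square\le7\pi/(k+1)$. Taking $k$ proportional to $\log K$ proves the bound for large $K$. For bounded $K$, take $V=0$. ∎

### C.3 Proof of Proposition 9

Let $h(t)=1-\exp(-(1+t)^k)$. For $0\le\tau\le1$, both $1-h(\tau)$ and $h(-\tau)$ are at most $e^{-k\tau}$. Hence $(w-h(t))t\le1/k$ for all $w\in[0,1]$ and $t\in[-1,1]$.

Let $\mathcal C$ be the convex hull of the matrices $\frac12(ab^T+ba^T)$ with $a,b\in\{-1,1\}^n$. Let $F$ minimize $\sum_{i,j}\int_0^{F_{ij}}(h(t)-W_{ij})\,dt$ over $\mathcal C$. With $h$ applied entrywise, first-order optimality gives
$$\langle W-h(F),C\rangle\le\langle W-h(F),F\rangle\le n^2/k\qquad\text{for all }C\in\mathcal C.$$
Since $\mathcal C$ contains every matrix $\pm\frac12(\mathbf 1_S\mathbf 1_T^T+\mathbf 1_T\mathbf 1_S^T)$, we get $\|W-h(F)\|_\square\le1/k$.

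Let $C^{(1)},\dots,C^{(k)}$ be independent random generators of $\mathcal C$, each with mean $F$. The entries $\prod_l(1+C^{(l)}_{ij})$ lie in $[0,2^k]$, have means $(1+F_{ij})^k$, and form a block matrix with at most $4^k$ classes. Some average of $k^24^k$ independent copies of this matrix is therefore within $1/k$ of its expectation, in mean absolute difference over the entries.

This average has the form $ZBZ^T$, with $B\ge0$ and at most $k^216^k$ communities. As $z\mapsto1-e^{-z}$ is $1$-Lipschitz on $[0,\infty)$, the total error is at most $2/k$. ∎
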